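\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\hQ}{\widehat Q}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\varsigma}

\title{Optimal Condition-Number Bounds for QR Factorization Algorithms Subject to Gaussian and Sub-Gaussian Noise}
\author{Claude}
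\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model of imperfect orthogonalization proposed by Lotfi, Langou, and Meysami. A matrix \(\hQ\in\R^{m\times n}\) is built from columns \((x_i+y_i)/\|x_i+y_i\|_2\), where \(y_i\) is noise of variance \(\sigma^2\) per coordinate, and \(x_i\) is orthogonal to the earlier columns, has norm at least \(\ell_i\), and may otherwise depend on the past in any way. What is the worst condition number that such a process can produce? When \(\ell_i=\ell\), the answer depends on the effective dimension \(M=m+\ell^2/\sigma^2\). The known bound is exponential in \(n^{3/2}/\sqrt M\). For Gaussian noise, we prove that the worst-case order of \(\kappa(\hQ)-1\) is \(\sqrt{nM}/(M-n+1)\), for all dimensions and noise levels. We also identify the least favorable process exactly and give an explicit bound with the optimal leading term \((\sqrt M+\sqrt n)/(\sqrt M-\sqrt n)\). Finally, for sub-Gaussian noise and unequal \(\ell_i\), we determine the asymptotically optimal bound outside the nearly singular regime.
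\end{abstract}

\section{Introduction}
\subsection{History}

Loss of orthogonality in QR algorithms has been analyzed under worst-case rounding \cite{BP} and under random models of rounding \cite{HM,CH}. Lotfi, Langou, and Meysami \cite{LLM} introduced a model that is not tied to one algorithm. Its columns are
\begin{equation}\label{eq:model}
\widehat q_i=\frac{x_i+y_i}{\|x_i+y_i\|_2},\qquad
x_i\perp\widehat q_1,\dots,\widehat q_{i-1},\qquad \|x_i\|_2\ge\ell_i,
\end{equation}
with \(x_i\) determined by the past and \(y_i\sim N(0,\sigma^2I_m)\). Using a residual formula from \cite{LRS}, they bound the effect of one new column. Their analysis culminates in the estimate \cite[Corollary~7.5]{LLM}
\begin{equation}\label{eq:old}
\kappa(\hQ)\le\prod_{i=2}^n\frac{1+\sqrt{1-\tau_i^2}}{\tau_i}.
\end{equation}
It holds when each \(\widehat q_i\) is at distance at least \(\tau_i\) from the span of its predecessors, and these events are controlled by a noncentral \(F\) law and a union bound. They observe that \eqref{eq:old} is conservative, and they list non-Gaussian noise as a direction for further work. We know of no later improvement for this model.

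Sharp results exist for matrices with more independence. They cover Gaussian matrices \cite{DS,CD}, Gaussian matrices with general means and variances \cite{BBvH}, and matrices with independent isotropic rows \cite{SV,CT,WL}. They do not cover \eqref{eq:model}, where the mean of a column reacts to all earlier errors. The comparison theorems of Tropp \cite{Tr} do extend to matrix martingales, but their logarithmic error terms are not negligible for \(n\) rank-one increments of norm one.

\subsection{Overview}

Suppose first that \(\ell_i=\ell\) for all \(i\), and put
\[
M=m+\ell^2/\sigma^2,\qquad \rho=\sqrt{n/M}.
\]
For \eqref{eq:old} to be certified with probability \(1/2\), the number \(\sqrt{1-\tau_i^2}\) must be at least the median overlap of the \(i\)th column with the earlier span. That median has order \(\sqrt{(i-1)/M}\). Since \((1+s)/\sqrt{1-s^2}\ge e^s\), the product is then at least \(e^{cn\rho}\). We replace it by the following results.

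\begin{enumerate}
\item For Gaussian noise, the choice \(\|x_i\|_2=\ell_i\) maximizes the expectation of every convex spectral function of \(\hQ^T\hQ\) (Corollary~\ref{cor:worst}). This is exact in every dimension.
\item Under the hypotheses of \eqref{eq:old}, with probability at least \(1-\delta\),
\[
\kappa(\hQ)\le\frac{\sqrt{M_\delta}+\sqrt n+t}{\sqrt{M_\delta}-\sqrt n-t},\qquad t=\sqrt{2\log(3/\delta)},
\]
whenever the denominator is positive (Theorem~\ref{thm:explicit}). Here \(M_\delta\) is explicit and is at least \(M-2\sqrt{M\log(3n/\delta)}\).
\item For Gaussian noise, at any fixed confidence level, the worst-case order of \(\kappa(\hQ)-1\) is \(\sqrt{nM}/(M-n+1)\) (Theorem~\ref{thm:order}). This includes square matrices and arbitrarily large noise.
\item For sub-Gaussian noise and arbitrary \(\ell_2,\dots,\ell_n\), the optimal bound is asymptotically \(\sqrt{r_+/r_-}\), where \(r_\pm\) are computed from a deterministic recurrence (Theorem~\ref{thm:main}). This requires \(r_-\ge n^{-1/20}\). For equal \(\ell_i\), the bound is asymptotically \((1+\rho)/(1-\rho)\).
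\end{enumerate}

Thus, for small noise, the bound on \(\kappa(\hQ)-1\) improves by a factor of order \(n\). For fixed \(\rho<1\), a bound exponential in \(n\) becomes the best possible constant.

\subsection{Motivation and problem-solving strategy}

The product \eqref{eq:old} allows every error to act on the extreme singular vectors of the current matrix. A random error is instead spread over all singular vectors, so we follow the whole spectrum from step to step. The main obstacle is that \(x_i\) is chosen after the current spectrum is known.

For Gaussian noise, we remove this obstacle by convexity. The expected final value of a convex spectral function is a convex, even function of the overlap at any one step, and so it increases with the overlap. Writing a noncentral chi-square variable as a Poisson mixture then converts the signal into \(\ell^2/\sigma^2\) extra dimensions.

Without rotational invariance, we use the barrier method of Batson, Spielman, and Srivastava \cite{BSS}. We borrow the random shifts of Srivastava and Vershynin \cite{SV} and the regularity shifts of Chafa\"i and Tikhomirov \cite{CT}. The use of an expected characteristic polynomial as a deterministic reference comes from Marcus, Spielman, and Srivastava \cite{MSS}. The additional ingredient here is a barrier path constructed backward from the extreme zero of that polynomial. Every admissible process stays behind this path, up to a small error.

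\subsection{Paper organization}

Section~\ref{sec:not} defines the model and lists the quoted results. Section~\ref{sec:det} contains the deterministic analysis of adding a column. Section~\ref{sec:tri} proves the comparison theorems, and Section~\ref{sec:gauss} turns them into condition-number bounds for Gaussian noise. Section~\ref{sec:sub} treats sub-Gaussian noise and unequal residual bounds. Section~\ref{sec:num} evaluates the old and new bounds on an example.

\section{Notation}\label{sec:not}

We write \(\kappa(A)=\smax(A)/\smin(A)\), \(\hQ_i=[\widehat q_1,\dots,\widehat q_i]\), and \(\hQ=\hQ_n\). A matrix with unit columns has \(\smin\le1\le\smax\). The letters \(c,C\) denote positive constants that may change from line to line.

\begin{df}[QR-type process]
Let \(m\ge n\ge2\), \(\sigma>0\), and \(\ell_2,\dots,\ell_n\ge0\), and let \((\F_i)\) be a filtration. A process starts from an \(\F_1\)-measurable unit vector \(\widehat q_1\in\R^m\) and obeys \eqref{eq:model} for \(2\le i\le n\). The vector \(x_i\) is \(\F_{i-1}\)-measurable and \(y_i\) is \(\F_i\)-measurable. If \(x_i+y_i=0\), then \(\widehat q_i\) is a fixed unit vector. The process is
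\begin{itemize}
\item \emph{Gaussian} if \(y_i\sim N(0,\sigma^2I_m)\) given \(\F_{i-1}\);
\item \emph{\(K\)-sub-Gaussian} if, given \(\F_{i-1}\), the coordinates \(\zeta_j\) of \(y_i/\sigma\) are independent, with mean \(0\), variance \(1\), and \(\E e^{\zeta_j^2/K^2}\le2\);
\item \emph{tight} if \(\|x_i\|_2=\ell_i\) for all \(i\).
\end{itemize}
\end{df}

The Gaussian processes include those of \cite[Corollary~7.5]{LLM}. Throughout,
\begin{gather*}
M_i=m+\ell_i^2/\sigma^2,\qquad a_i=1/M_i,\qquad \lambda=\min_i\ell_i^2/\sigma^2,\\
M=m+\lambda,\qquad \rho=\sqrt{n/M}\le1,\qquad d=M-n+1.
\end{gather*}
A \emph{convex spectral function} is a continuous convex function on positive semidefinite matrices that is invariant under orthogonal conjugation. If \(A\) is symmetric and \(b\) is the off-diagonal part of its last column, then
\begin{equation}\label{eq:spread}
\lambda_{\max}(A)-\lambda_{\min}(A)\ge2\|b\|_2,
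\end{equation}
because \(\|A-sI\|_2\ge\|b\|_2\) for every real \(s\). We quote three probabilistic results.

\begin{itemize}
\item[(F1)] If \(\Lambda\) is an \(L\)-Lipschitz function of a standard Gaussian vector, then \(\E e^{t(\Lambda-\E\Lambda)}\le e^{t^2L^2/2}\) for all real \(t\) \cite[Theorem~5.5]{BLM}. Hence \(\operatorname{Var}\Lambda\le L^2\), and each tail at distance \(t\) from the mean has probability at most \(e^{-t^2/(2L^2)}\).
\item[(F2)] Let \(\Gamma\in\R^{N\times n}\) be standard Gaussian, with \(N\ge n\ge2\), and let \(D=N-n+1\). Then \(\E\smax(\Gamma)\le\sqrt N+\sqrt n\) and \(\E\smin(\Gamma)\ge\sqrt N-\sqrt n\) \cite[Theorem~II.13]{DS}. By \cite{CD}, in the form of \cite[Proposition~A.3]{HMT},
\[
\PP(\smin(\Gamma)\le r)\le(2\pi D)^{-1/2}\bigl(e\sqrt N\,r/D\bigr)^D\qquad(r>0).
\]
\item[(F3)] Let \(\zeta\) have independent coordinates as in the definition of a \(K\)-sub-Gaussian process. For a matrix \(A\), a unit vector \(v\), and \(t>0\),
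\[
\PP(|\zeta^TA\zeta-\tr A|>t)\le2\exp\Bigl(-c\min\Bigl\{\frac{t^2}{\|A\|_F^2},\frac t{\|A\|_2}\Bigr\}\Bigr),\qquad
\PP(|v^T\zeta|>t)\le2e^{-ct^2},
\]
where \(c\) depends only on \(K\). These are the Hanson--Wright inequality \cite{RV} and Hoeffding's inequality.
\end{itemize}

\section{Spectral Edges After Adding a Column}\label{sec:det}

Let \(B\) have \(i-1\) unit columns, squared singular values \(\mu=(\mu_j)\), and orthonormal left singular vectors \(v_j\). For a unit vector \(q\), put \(w_j=v_j^Tq\). The Gram matrix of \([B,q]\) is orthogonally similar to the arrowhead matrix
\[
A(\mu,w)=\begin{bmatrix}\diag(\mu)&b\\ b^T&1\end{bmatrix},\qquad b_j=\sqrt{\mu_j}\,w_j .
\]

We treat both ends of the spectrum together. Fix \(\sg=+1\) for the upper end or \(\sg=-1\) for the lower end, and set
\[
z(\xi)=e^{\sg\xi},\qquad \omega(\xi)=|z(\xi)-1|,\qquad \nu(\mu)=\max_j\sg\log\mu_j .
\]
The \emph{edge} \(\nu(\mu)\) is nonnegative because the \(\mu_j\) have mean \(1\). For \(\xi>\nu(\mu)\), define
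\[
h_j(\xi)=\frac{\mu_j}{|z(\xi)-\mu_j|},\qquad \phi_\mu=\sum_jh_j,\qquad \psi=\sum_jw_j^2h_j,\qquad \Delta=\omega-\psi .
\]
Primes on these functions denote derivatives in \(\xi\).

Let \(f(s)=1/(e^s-1)\). Then \(h_j(\xi)=f(\xi-\sg\log\mu_j)+(1-\sg)/2\), where \(h_j=0\) if \(\mu_j=0\) and \(\sg=1\). We have
\[
\frac1s-\frac12\le f(s)\le\frac1s,\qquad f'(s)=-\frac1{4\sinh^2(s/2)},\qquad
\frac{f''(s)}{|f'(s)|}=\coth\frac s2\le1+\frac2s .
\]
Thus each \(h_j\) is nonincreasing and convex. If \(\xi\ge\nu(\mu)+\eta\) with \(0<\eta\le1\), then
\begin{equation}\label{eq:h}
h_j\le2/\eta,\qquad |h_j'|\le\eta^{-2},\qquad h_j''\le(3/\eta)|h_j'|.
\end{equation}
The first lemma is a form of the classical secular equation.

\begin{lm}[Append-column identity]\label{lm:append}
Let \(\mu^+\) be the spectrum of \(A(\mu,w)\), where \(\|w\|_2\le1\). If \(\xi>\nu(\mu)\) and \(\Delta(\xi)>0\), then \(\xi>\nu(\mu^+)\) and
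\[
\phi_{\mu^+}(\xi)=\phi_\mu(\xi)+\frac{z(\xi)+|\psi'(\xi)|}{\Delta(\xi)}-\sg .
\]
\end{lm}

\begin{proof}
The leading block of \(\sg(zI-A(\mu,w))\) is positive definite, and its Schur complement is \(\Delta\). This gives the first claim and the identity \(\prod_j|z-\mu_j^+|=\Delta\prod_j|z-\mu_j|\). The logarithmic derivative of \(|z-\mu_j|\) is \(\sg+h_j\), and \(\Delta'=z+|\psi'|\). Differentiating the logarithm of the identity gives the formula.
\end{proof}

In a tight process, each \(w_j^2\) has size about \(a_i\) at step \(i\). We define a deterministic reference by making this an equality.

\begin{df}[Reference spectra]
Let \(\bar\mu^{(1)}=(1)\), and let \(\bar\mu^{(i)}\) be the spectrum of \(A(\bar\mu^{(i-1)},\sqrt{a_i}\,\mathbf 1)\). Denote the smallest and largest entries of \(\bar\mu^{(n)}\) by \(r_-\) and \(r_+\).
\end{df}

Since \((i-1)a_i<1\), these spectra are positive. By the Schur complement formula, \(\bar\mu^{(i)}\) consists of the zeros of the polynomial \(p_i\) given by
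\begin{equation}\label{eq:poly}
p_1(z)=z-1,\qquad p_i(z)=\bigl(z-1+(i-1)a_i\bigr)p_{i-1}(z)-a_iz\,\frac{dp_{i-1}}{dz}(z).
\end{equation}
Write \(\bar\nu_i=\nu(\bar\mu^{(i)})\), \(\bar\phi_i=\phi_{\bar\mu^{(i)}}\), and \(\bar\Delta_i=\omega-a_i\bar\phi_{i-1}\). On \((\bar\nu_{i-1},\infty)\), the function \(\bar\Delta_i\) increases from \(-\infty\) to a positive or infinite limit. Its only zero there is \(\bar\nu_i\).

\begin{prp}[Location of the reference edges]\label{prp:edges}
We have
\[
(1-\rho)^2\le r_-\le r_+\le(1+\rho)^2,\qquad r_+-r_-\ge2\sqrt{(n-1)a_n}.
\]
If all \(\ell_i\) are equal, then \(r_\pm=(1\pm\rho)^2+O(\rho n^{-2/3})\), with an absolute implied constant.
\end{prp}

\begin{proof}
For the first claim we may assume \(1+\sg\rho>0\). Regard \(\bar\phi_i\) as a convex function of \(z\), and put \(z_i=(1+\sg\rho)(1+\sg\rho i/n)\). We show by induction that \(z_i\) lies beyond the edge of \(\bar\mu^{(i)}\) and that \(\bar\phi_i(z_i)\le i/\rho\). This holds for \(i=1\) since \(\sg(z_1-1)\ge\rho\). For the next steps, \(a_i\le\rho^2/n\) gives
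\[
\bar\Delta_i(z_i)\ge|z_i-1|-\frac{\rho i}n=\frac{\rho z_i}{1+\sg\rho}>0 .
\]
Hence \(z_i/\bar\Delta_i-\sg\le1/\rho\) and \(a_iz_i/\bar\Delta_i\le|z_i-z_{i-1}|\). Lemma~\ref{lm:append} and convexity yield
\[
\bar\phi_i(z_i)\le\bar\phi_{i-1}(z_i)+|z_i-z_{i-1}|\Bigl|\frac{d\bar\phi_{i-1}}{dz}(z_i)\Bigr|+\frac1\rho
\le\bar\phi_{i-1}(z_{i-1})+\frac1\rho .
\]
As \(z_n=(1+\sg\rho)^2\), the first claim follows. The second is \eqref{eq:spread}.

If \(a_i=1/M\) for all \(i\), comparison of coefficients in \eqref{eq:poly} gives
\[
p_n(z)=\sum_{k=0}^n(-1)^k\binom nk\frac{M(M-1)\cdots(M-k+1)}{M^k}\,z^{n-k}.
\]
This is a multiple of the Laguerre polynomial \(L_n^{(\alpha)}(Mz)\), with \(\alpha=M-n\). Thus \(Mr_\pm\) are the extreme eigenvalues of the Jacobi matrix with diagonal entries \(2j+\alpha+1\), \(0\le j<n\), and off-diagonal entries \(\sqrt{j(j+\alpha)}\), \(1\le j<n\).

Its trailing block of order \(l=\lceil n^{1/3}\rceil\) is within \(O(l\sqrt{M/n})\) in norm of the tridiagonal Toeplitz matrix with entries \(M+n\) and \(\sqrt{nM}\). That matrix has extreme eigenvalues \(M+n\pm2\sqrt{nM}\cos(\pi/(l+1))\). Interlacing and the first claim complete the proof.
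\end{proof}

We next construct a path that ends just beyond the reference edge. Set
\[
\theta=n^{-1/20},\qquad \eps=\rho\theta,\qquad\text{so that}\qquad a_i\le\rho^2/n=\rho^2\theta^{20}.
\]
If \(r_-\ge\theta\) and \(n\) is large, then for both signs
\begin{equation}\label{eq:zlow}
z(\xi)\ge\theta/2\qquad(0\le\xi\le\bar\nu_n+4\eps).
\end{equation}

\begin{lm}[Backward barrier path]\label{lm:path}
Assume that \(r_-\ge\theta\) and that \(n\) exceeds an absolute constant. Starting from \(\xi_n=\bar\nu_n+\eps\), define
\[
\Delta_i=\bar\Delta_i(\xi_i),\qquad t_i=a_i/\Delta_i,\qquad \xi_{i-1}=\xi_i-t_i\qquad(i=n,\dots,2),
\]
and put \(\beta_i=\bar\phi_i(\xi_i)\). Then \(\xi_i\ge\bar\nu_i+\eps/2\) and \(\beta_i\le4n/\eps\) for all \(i\). For \(i\ge2\), we have \(0<t_i\le4\rho\theta^{18}\) and
\begin{align}
z(\xi_i)/\Delta_i-\sg&\le\beta_i-\beta_{i-1}+\theta^{12}/\rho,\label{eq:path1}\\
a_i\beta_{i-1}&\le\omega(\xi_i)-\Delta_i+16\rho\theta^{16}.\label{eq:path2}
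\end{align}
\end{lm}

\begin{proof}
Suppose that \(\xi_k\ge\bar\nu_k+\eps/2\) for all \(k\ge i\), where \(i\ge2\). Since \(\bar\Delta_i(\bar\nu_i)=0\) and \(\bar\Delta_i'\ge z\), \eqref{eq:zlow} gives \(\Delta_i\ge\theta\eps/4\). This proves the bounds on \(t_i\).

The function \(\bar\Delta_i(\xi)+a_if(\xi-\bar\nu_{i-1})\) is increasing, because the added term cancels the nonconstant part of one summand of \(a_i\bar\phi_{i-1}\). Comparing its values at \(\bar\nu_i\) and \(\xi_i\) gives \(f(\bar\nu_i-\bar\nu_{i-1})\le1/t_i+2/\eps\). Consequently,
\[
\frac1{\bar\nu_i-\bar\nu_{i-1}}\le\frac1{t_i}+\frac3\eps,\qquad\text{and so}\qquad
\bar\nu_i-\bar\nu_{i-1}\ge t_i-\frac{3t_i^2}\eps .
\]
One backward step therefore reduces the gap \(\xi_i-\bar\nu_i\) by at most \(48\rho\theta^{35}\). The total reduction is at most \(48\rho\theta^{15}\le\eps/2\), which closes the induction. The bound on \(\beta_i\) follows from \eqref{eq:h}.

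On \([\xi_{i-1},\xi_i]\), \eqref{eq:h} gives \(|\bar\phi_{i-1}'|\le4n/\eps^2\) and \(\bar\phi_{i-1}''\le24n/\eps^3\). The first bound proves \eqref{eq:path2}, since \(a_i\bar\phi_{i-1}(\xi_i)=\omega(\xi_i)-\Delta_i\). The second gives
\[
\beta_{i-1}\le\bar\phi_{i-1}(\xi_i)+t_i|\bar\phi_{i-1}'(\xi_i)|+192\theta^{13}/\rho .
\]
By Lemma~\ref{lm:append}, the first two terms on the right sum to \(\beta_i-z(\xi_i)/\Delta_i+\sg\). This proves \eqref{eq:path1}.
\end{proof}

This path is used in Section~\ref{sec:sub}. We first treat Gaussian noise, for which exact comparisons are possible.

\section{The Triangular Factor Subject to Gaussian Noise}\label{sec:tri}

For a Gaussian process, let \(\hQ_i=Q_iR_i\) be the exact thin QR factorization with positive diagonal, and set
\[
g_i=Q_{i-1}^Ty_i/\sigma,\qquad U_i=\|x_i+(I-Q_{i-1}Q_{i-1}^T)y_i\|_2^2/\sigma^2 .
\]
Given \(\F_{i-1}\), these depend on orthogonal components of \(y_i\), as in \cite[Theorem~6.1]{LLM}. They are therefore conditionally independent, with
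\[
g_i\sim N(0,I_{i-1}),\qquad U_i\sim\chi'^2_{m-i+1}(\|x_i\|_2^2/\sigma^2).
\]
In particular \(U_i>0\), so by induction \(\hQ_i\) has full rank almost surely. With
\[
s_i=\frac{\|g_i\|_2}{\sqrt{\|g_i\|_2^2+U_i}},\qquad u_i=\frac{g_i}{\|g_i\|_2},
\]
the triangular factors satisfy
\begin{equation}\label{eq:R}
R_1=[1],\qquad R_i=\begin{bmatrix}R_{i-1}&s_iu_i\\0&\sqrt{1-s_i^2}\end{bmatrix}.
\end{equation}
When all \(x_i\) vanish, this is the normalized Bartlett decomposition, which also underlies the onion method for sampling correlation matrices \cite{LKJ}.

\begin{df}[Overlap process]
An overlap process is a sequence \eqref{eq:R} in which \((s_i,u_i)\) is \(\F_i\)-measurable, \(s_i\in[0,1]\), and \(u_i\) is uniform on the unit sphere of \(\R^{i-1}\) and independent of \((\F_{i-1},s_i)\).
\end{df}

The next theorem shows that reducing the overlaps, even adaptively, cannot increase the expectation of a convex spectral function.

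\begin{thm}[Monotonicity in the overlaps]\label{thm:compare}
Let \((R_i)\) and \((R_i^*)\) be overlap processes, with all the variables \(s_i^*,u_i^*\) independent. Assume that \(\PP(s_i>r\mid\F_{i-1})\le\PP(s_i^*>r)\) for all \(i\) and \(r\). Then, for every convex spectral function \(F\),
\[
\E F(R_n^TR_n)\le\E F(R_n^{*T}R_n^*).
\]
\end{thm}

\begin{proof}
Let \(c_k\in\R^n\) be the \(k\)th column of \(R_n^*\). For positive semidefinite \(S\) of order \(i\), define
\[
V_i(S)=\E F\Bigl((S\oplus0_{n-i})+\sum_{k>i}c_kc_k^T\Bigr).
\]
An orthogonal transformation of the first \(i\) coordinates preserves the joint law of \((c_k)_{k>i}\). Thus \(V_i\) is a convex spectral function.

Fix \(R=R_{i-1}\) and a unit vector \(u\). For \(|s|\le1\), let \(R(s,u)\) be the matrix \eqref{eq:R} formed with \(s\) and \(u\). Then
\[
V_i\bigl(R(s,u)R(s,u)^T\bigr)=V_i\bigl(R(s,u)^TR(s,u)\bigr)
=V_i\left(\begin{bmatrix}R^TR&sR^Tu\\ su^TR&1\end{bmatrix}\right).
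\]
The last matrix is affine in \(s\), and conjugation by \(\diag(I,-1)\) changes \(s\) to \(-s\). The expression is therefore convex and even in \(s\), hence nondecreasing on \([0,1]\). So is its average over \(u\). The hypothesis on \(s_i\) now gives
\[
\E[V_i(R_iR_i^T)\mid\F_{i-1}]\le\E_{s_i^*,u_i^*}V_i\bigl(R(s_i^*,u_i^*)R(s_i^*,u_i^*)^T\bigr)=V_{i-1}(RR^T).
\]
Iterating, \(\E F(R_nR_n^T)\le V_1([1])=\E F(R_n^*R_n^{*T})\), which is the claim.
\end{proof}

\begin{cor}[Least favorable process]\label{cor:worst}
Fix \(m,n,\sigma,\ell_2,\dots,\ell_n\) and a convex spectral function \(F\). Among Gaussian processes, \(\E F(\hQ^T\hQ)\) is maximized by every tight one.
\end{cor}

\begin{proof}
In a tight process the conditional law of \((g_i,U_i)\) is nonrandom, so these pairs are independent. A noncentral chi-square variable increases stochastically with its noncentrality, and \(s_i\) decreases with \(U_i\). Theorem~\ref{thm:compare} applies.
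\end{proof}

For example, tight processes maximize \(\E\|I-\hQ^T\hQ\|_2^p\) for all \(p\ge1\), and they minimize \(\E\smin(\hQ)\).

To obtain explicit bounds, we compare with a Wishart matrix. Let \(\Phi_j\) and \(H_j\) be the distribution functions of \(\chi^2_j\) and \(\chi'^2_j(\lambda)\). Recall that \(H_j=\E\Phi_{j+2\Pi}\), where \(\Pi\) is Poisson with mean \(\lambda/2\). For an integer \(k\ge0\), define
\[
\alpha_{j,k}=\sup_{r\ge0}\bigl(H_j(r)-\Phi_{j+2k}(r)\bigr),\qquad \alpha(k)=\sum_{j=m-n+1}^{m-1}\alpha_{j,k}.
\]

\begin{thm}[Wishart domination]\label{thm:wishart}
Let \(N=m+2k\), and let \(\Gamma\in\R^{N\times n}\) be standard Gaussian. For every Gaussian process there is an event \(\Omega_k\), with \(\PP(\Omega_k)\ge1-\alpha(k)\), such that
\[
\E[F(\hQ^T\hQ)\mathbf 1_{\Omega_k}]\le\E F(\Gamma^T\Gamma/N)
\]
for all nonnegative convex spectral functions \(F\).
\end{thm}

\begin{proof}
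At step \(i\), put \(j=m-i+1\). The conditional distribution function \(H\) of \(U_i\) is continuous and strictly increasing on \([0,\infty)\), and \(H\le H_j\). Replace \(U_i\) by \(\infty\), and hence \(s_i\) by \(0\), on the event \(H(U_i)\le\alpha_{j,k}\). This event has probability \(\alpha_{j,k}\). The modified variable has conditional distribution function \((H-\alpha_{j,k})_+\le\Phi_{j+2k}\).

The modified overlaps and the original directions \(u_i\) form an overlap process. It coincides with \((R_i)\) on the event \(\Omega_k\) that no replacement occurs.

Let \(L\) be the diagonal matrix of column norms of \(\Gamma\), and let \(R^*\) be the triangular factor of \(\Gamma L^{-1}\). It has the form \eqref{eq:R} with independent \(U_i^*\sim\chi^2_{N-i+1}\), and \(N-i+1=j+2k\). By Theorem~\ref{thm:compare}, the left side of the claimed inequality is at most \(\E F(R^*R^{*T})\). Now \(L\) is independent of \(R^*\) and \(\E L^2=NI\). Jensen's inequality gives
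\[
\E F(R^*R^{*T})\le\E F(R^*L^2R^{*T}/N)=\E F(\Gamma^T\Gamma/N).\qedhere
\]
\end{proof}

We need two estimates of the exceptional probability. The first retains almost all of the effective dimension, while the second avoids a factor \(n\).

\begin{lm}[Cost of the comparison]\label{lm:alpha}
We have \(\alpha(k)\le(n-1)\PP(\Pi<k)\), and in particular \(\alpha(0)=0\). If \(k+1\le\lambda/3\), then \(\alpha(k)\le25e^{-d/24}\).
\end{lm}

\begin{proof}
The first claim follows from \(H_j\le\PP(\Pi<k)+\Phi_{j+2k}\). For the second, fix \(j\) and \(r\), and put
\[
\varphi_h=\Phi_{j+2h}(r)-\Phi_{j+2h+2}(r)=\frac{e^{-r/2}(r/2)^{j/2+h}}{\Gamma(j/2+h+1)}.
\]
Telescoping in the Poisson mixture gives
\[
H_j(r)-\Phi_{j+2k}(r)=\sum_{h<k}\PP(\Pi\le h)\varphi_h-\sum_{h\ge k}\PP(\Pi>h)\varphi_h
\le\sum_{h\le k}\PP(\Pi\le h)\varphi_h-\varphi_k .
\]
If \(r\ge(j+\lambda)/2\), then \(\varphi_{h-1}/\varphi_h=(j+2h)/r\le2\) for \(1\le h\le k\). The last sum is then at most
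\[
\varphi_k\,\E2^{k+1-\Pi}=\varphi_k\,2^{k+1}e^{-\lambda/4}\le\varphi_k .
\]
Hence \(\alpha_{j,k}\le H_j((j+\lambda)/2)\). For \(U\sim\chi'^2_j(\lambda)\), we have \(\E e^{-U/4}=(3/2)^{-j/2}e^{-\lambda/6}\le e^{-(j+\lambda)/6}\). Markov's inequality gives \(\alpha_{j,k}\le e^{-(j+\lambda)/24}\). Summing over \(j\ge m-n+1\) finishes the proof.
\end{proof}

\section{QR Factorization Subject to Gaussian Noise}\label{sec:gauss}

Suitable choices of \(F\) in Theorem~\ref{thm:wishart} transfer the classical Gaussian tail bounds to \(\hQ\).

\begin{prp}[Singular-value tails]\label{prp:tails}
In the setting of Theorem~\ref{thm:wishart}, let \(D=N-n+1\), \(t\ge1\), and \(u>0\). Then
\begin{align}
\PP\bigl(\Omega_k,\ \sqrt N\smax(\hQ)\ge\sqrt N+\sqrt n+t\bigr)&\le e^{-t^2/2},\label{eq:t1}\\
\PP\bigl(\Omega_k,\ \sqrt N\smin(\hQ)\le\sqrt N-\sqrt n-t\bigr)&\le e^{-t^2/2},\label{eq:t2}\\
\PP\bigl(\Omega_k,\ \smin(\hQ)\le uD/(eN)\bigr)&\le u^D.\label{eq:t3}
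\end{align}
\end{prp}

\begin{proof}
Each bound follows from Theorem~\ref{thm:wishart} and Markov's inequality. For \eqref{eq:t1}, let \(b=\sqrt N+\sqrt n+t\) and \(F=(\sqrt{N\lambda_{\max}}/b)^{tb}\), which is convex since \(tb\ge2\). The inequality \((r/b)^{tb}\le e^{t(r-b)}\), with (F1) and (F2), gives \(\E F(\Gamma^T\Gamma/N)\le e^{-t^2/2}\).

For \eqref{eq:t2}, take \(F=\exp(t(\sqrt N-\sqrt n-t-\sqrt{N\lambda_{\min}}))\). It is convex because \(\sqrt{\lambda_{\min}}\) is concave, and (F1) and (F2) give the same bound on its expectation.

For \eqref{eq:t3}, take \(F=(1-\sqrt{\lambda_{\min}}/b)_+\) with \(b=u(D+1)/(eN)\). On the event in question, \(F\ge1/(D+1)\). By (F2),
\[
\E F(\Gamma^T\Gamma/N)=\int_0^1\PP(\smin(\Gamma)<\sqrt N\,bx)\,dx
\le\frac{(1+1/D)^D}{\sqrt{2\pi D}}\cdot\frac{u^D}{D+1}\le\frac{u^D}{D+1}.\qedhere
\]
\end{proof}

These tails give the direct replacement for \eqref{eq:old}.

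\begin{thm}[Explicit multi-step bound]\label{thm:explicit}
Let \(0<\delta<1\), and set
\[
t=\sqrt{2\log(3/\delta)},\qquad M_\delta=m+\Bigl(\lambda-2\sqrt{\lambda\log(3n/\delta)}\Bigr)_+ .
\]
If \(\sqrt{M_\delta}>\sqrt n+t\), then every Gaussian process satisfies, with probability at least \(1-\delta\),
\[
\kappa(\hQ)\le\frac{\sqrt{M_\delta}+\sqrt n+t}{\sqrt{M_\delta}-\sqrt n-t}.
\]
With no restriction on the parameters, it satisfies, with probability at least \(1-\delta\),
\[
\kappa(\hQ)\le\Bigl(2+\frac t{\sqrt m}\Bigr)\frac{em}{m-n+1}\Bigl(\frac2\delta\Bigr)^{1/(m-n+1)} .
\]
\end{thm}

\begin{proof}
Take \(k=\lceil(M_\delta-m)/2\rceil\), so that \(N\ge M_\delta\). Since \(\Pi\) is an integer, \(\Pi<k\) means \(\Pi<(M_\delta-m)/2\). The Poisson bound \(\PP(\Pi\le\lambda/2-x)\le e^{-x^2/\lambda}\) and Lemma~\ref{lm:alpha} give \(\alpha(k)\le\delta/3\); this is trivial if \(k=0\). Now apply \eqref{eq:t1} and \eqref{eq:t2}, and note that the resulting ratio decreases with \(N\). For the second claim, take \(k=0\) and apply \eqref{eq:t1} and \eqref{eq:t3} with \(u^D=\delta/2\).
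\end{proof}

In particular, \(\kappa(\hQ)=O(n)\) at fixed confidence, however small the residuals are. The next theorem gives the correct order throughout the parameter range.

\begin{thm}[Optimal order in all regimes]\label{thm:order}
For each \(0<\delta<1\) there are constants \(c_\delta,C_\delta>0\), depending only on \(\delta\), with the following properties. Every Gaussian process satisfies
\[
\PP\Bigl(\kappa(\hQ)-1\le C_\delta\frac{\sqrt{nM}}{M-n+1}\Bigr)\ge1-\delta .
\]
If all \(\ell_i\) are equal, then every tight Gaussian process satisfies
\[
\PP\Bigl(\kappa(\hQ)-1\ge c_\delta\frac{\sqrt{nM}}{M-n+1}\Bigr)\ge1-\delta .
\]
\end{thm}

\begin{proof}
Constants in this proof depend only on \(\delta\).

\emph{Upper bound.} If \(\lambda\ge12\) and \(25e^{-d/24}\le\delta/4\), take \(k=\lfloor\lambda/3\rfloor-1\ge\lambda/6\). Otherwise \(\lambda\le C\), and we take \(k=0\). In both cases
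\[
\alpha(k)\le\delta/4,\qquad cM\le N\le M,\qquad D\ge cd.
\]
Apply Proposition~\ref{prp:tails} with \(e^{-t^2/2}=u=\delta/4\). With probability at least \(1-\delta\), the event \(\Omega_k\) occurs and none of the three bad events does. If \(\sqrt N\ge2(\sqrt n+t)\), we then have
\[
\kappa(\hQ)-1\le4(\sqrt n+t)/\sqrt N\le C\rho\le C\sqrt{nM}/d.
\]
Otherwise \(M\le Cn\), and \(\kappa(\hQ)\le CN/D\le C\sqrt{nM}/d\).

\emph{Lower bound.} Let \(\chi\) be a convex combination of independent \(\chi_1^2\) variables. Then \(\E\chi=1\), \(\E\chi^2\le3\), and \(\E e^{-s\chi}\le(1+2s)^{-1/2}\) for \(s\ge0\). Taking \(s=1/(2x)\) gives
\begin{equation}\label{eq:small}
\PP(\chi\le x)\le\sqrt{ex}.
\end{equation}
Put \(W_i=\|R_i^{-1}\|_F^2\ge i\) and \(\chi_i=\|R_{i-1}^{-1}g_i\|_2^2/W_{i-1}\). Given \(\F_{i-1}\), the variable \(\chi_i\) is of the type just described and is independent of \(U_i\). The last column of \(R_i^{-1}\) begins with \(-R_{i-1}^{-1}g_i/\sqrt{U_i}\). Therefore
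\begin{equation}\label{eq:W}
W_i\ge W_{i-1}(1+\chi_i/U_i),\qquad \kappa(\hQ)^2\ge W_{n-1}\chi_n/U_n .
\end{equation}

Let \(d_i=\E U_i=M-i+1\) and \(Y_i=1/\max\{U_i,d_i/2\}\). Since \(\operatorname{Var}U_i\le4d_i\),
\[
\E|Y_i-1/d_i|\le2\,\E|U_i-d_i|/d_i^2\le4d_i^{-3/2}.
\]
From \(1/U_i\ge Y_i\) and \(\log(1+x)\ge x-x^2/2\), we get
\[
\log\Bigl(1+\frac{\chi_i}{U_i}\Bigr)\ge\frac1{d_i}+\frac{\chi_i-1}{d_i}-\chi_i\Bigl|Y_i-\frac1{d_i}\Bigr|-\frac{2\chi_i^2}{d_i^2}.
\]
Sum over \(i_0<i<n\), where \(i_0=\lfloor n/2\rfloor\). The first terms sum to at least \(\log\frac{M-i_0+1}{d+1}\ge\log\frac M{4d}\). The second terms are martingale differences. Hence the sum of the last three terms has expected absolute value at most
\[
\Bigl(2\sum d_i^{-2}\Bigr)^{1/2}+4\sum d_i^{-3/2}+6\sum d_i^{-2},
\]
which is bounded by an absolute constant because \(d_i\ge n-i+1\). By Markov's inequality, \(W_{n-1}\ge cnM/d\) with probability at least \(1-\delta/4\). Using \eqref{eq:small}, \eqref{eq:W}, and \(\E U_n=d\), we obtain
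\[
\kappa(\hQ)\ge c_1\sqrt{nM}/d
\]
with probability at least \(1-\delta/2\).

For small noise we need a second estimate. By \eqref{eq:spread},
\[
\kappa(\hQ)^2-1\ge\smax^2(\hQ)-\smin^2(\hQ)\ge\frac{2\|R_{n-1}^Tg_n\|_2}{\sqrt{\|g_n\|_2^2+U_n}} .
\]
Here \(\|R_{n-1}\|_F^2=n-1\) and \(\E(\|g_n\|_2^2+U_n)=M\). Thus \eqref{eq:small} and Markov's inequality give \(\kappa(\hQ)-1\ge c_2\rho\) with probability at least \(1-\delta/2\).

If \(c_1\sqrt{nM}/d\ge2\), the first estimate proves the claim. Otherwise \(d\ge\max\{c_1\sqrt{nM}/2,\,M-n\}\ge cM\), so \(\sqrt{nM}/d\le C\rho\), and the second estimate proves it.
\end{proof}

\section{QR Factorization Subject to Sub-Gaussian Noise}\label{sec:sub}

The preceding bounds rely on rotational invariance and use only the smallest \(\ell_i\). The final theorem removes both restrictions. By Proposition~\ref{prp:edges}, its hypothesis holds whenever \(\rho\le1-n^{-1/40}\).

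\begin{thm}[Sharp multi-step bound]\label{thm:main}
Let \(r_-\) and \(r_+\) be the extreme zeros of the polynomial \(p_n\) in \eqref{eq:poly}. Assume \(r_-\ge n^{-1/20}\), and let \(\eps=\rho n^{-1/20}\).
\begin{enumerate}
\item Every \(K\)-sub-Gaussian process satisfies
\[
e^{-4\eps}r_-\le\smin^2(\hQ)\le\smax^2(\hQ)\le e^{4\eps}r_+,\qquad
\kappa(\hQ)\le e^{4\eps}\sqrt{r_+/r_-},
\]
with probability at least \(1-C\exp(-cn^{1/20})\), where \(c,C\) depend only on \(K\).
\item Every tight Gaussian process satisfies
\[
\kappa(\hQ)\ge e^{-\eps}\sqrt{r_+/r_-}
\]
with probability at least \(1-C\exp(-c\sqrt n)\), where \(c,C\) are absolute.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of part 1]
By enlarging \(C\), we may assume that \(n\) is large. Fix \(\sg\), take the path of Lemma~\ref{lm:path}, and set
\[
\gamma=\theta^4,\qquad \eta=\rho\theta^{12}.
\]
Let \(\nu_i\) and \(\phi_i\) be the edge and the function \(\phi\) for the spectrum of \(\hQ_i^T\hQ_i\). We construct adapted barriers \(X_i\) and counters \(J_i\) such that
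\begin{gather}
X_i\ge\nu_i+\eta,\label{eq:I1}\\
\phi_i(X_i)\le\beta_i+\frac{i\theta^{12}}\rho-\frac{J_i}{3\eta},\label{eq:I2}\\
\xi_i+\eps\le X_i\le\xi_i+3\eps.\label{eq:I3}
\end{gather}
At \(i=n\), these give \(\nu_n\le\bar\nu_n+4\eps\), and the two signs together give part 1. The conditions hold at \(i=1\) with \(X_1=\xi_1+2\eps\) and \(J_1=0\). Note that \(\beta_i+i\theta^{12}/\rho\le5n/\eps\) for all \(i\).

\emph{Step 1: favorable events.} Suppose the construction has reached \(i-1\), and write \(X=X_{i-1}\). Use the notation of Section~\ref{sec:det} with \(B=\hQ_{i-1}\) and \(q=\widehat q_i\), and put
\[
\zeta_j=v_j^Ty_i/\sigma,\qquad \chi_i=\frac{\sum_j|h_j'(X)|\zeta_j^2}{\sum_j|h_j'(X)|}.
\]
We continue if the following four inequalities hold:
\begin{gather}
\|x_i+y_i\|_2^2\ge\frac{\sigma^2M_i}{1+\gamma},\qquad
\sum_jh_j(X)\zeta_j^2\le\phi_{i-1}(X)+\frac{n\theta^3}\rho,\label{eq:G1}\\
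\chi_i\le\frac1\theta,\qquad \Bigl|\sum_{k=2}^it_k(\chi_k-1)\Bigr|\le\frac\eps2.\label{eq:G2}
\end{gather}
Otherwise we stop, and set \(\chi_k=1\) for \(k>i\). We bound the probability of stopping by applying (F3) given \(\F_{i-1}\).

Except with probability \(4e^{-c\gamma^2m}\), we have \(|x_i^Ty_i|\le\gamma\sigma\sqrt m\,\|x_i\|_2/4\) and \(\|y_i\|_2^2\ge(1-\gamma/4)m\sigma^2\). Then \(\|x_i+y_i\|_2^2\ge(1-\gamma/2)(\|x_i\|_2^2+m\sigma^2)\), which implies the first inequality.

For the second, let \(A=\sum_jh_j(X)v_jv_j^T\). By \eqref{eq:h}, \eqref{eq:I1}, and \eqref{eq:I2},
\[
\|A\|_2\le\frac2{\rho\theta^{12}},\qquad \|A\|_F^2\le\|A\|_2\tr A\le\frac{10n}{\rho^2\theta^{13}}.
\]
At deviation \(n\theta^3/\rho\), the minimum in (F3) is at least \(1/(10\theta)\).

The variable \(\chi_i\) is a positive semidefinite quadratic form of trace one. By (F3), the third inequality fails with probability at most \(2e^{-c/\theta}\). Moreover, \(\chi_i-1\) is conditionally centered and subexponential, so \(\E[e^{u(\chi_i-1)}\mid\F_{i-1}]\le e^{Cu^2}\) for \(|u|\le c\). Use this at each step \(k\) with \(u=\pm t_k/(\rho\theta^2)\), so that \(|u|\le4\theta^{16}\). The fourth inequality then fails with probability at most \(2\exp(-1/(2\theta)+C\theta^{12})\).

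In total, the probability of stopping is at most \(Cne^{-c/\theta}\), which has the required form. From now on, assume \eqref{eq:G1} and \eqref{eq:G2}.

\emph{Step 2: the Schur complement.} If \(\mu_j>0\), then \(v_j\perp x_i\), and so
\begin{equation}\label{eq:w}
w_j^2\le(1+\gamma)a_i\zeta_j^2.
\end{equation}
Indices with \(\mu_j=0\) contribute nothing to \(\psi\). By \eqref{eq:G1}, \eqref{eq:I2}, \eqref{eq:path2}, and the bound \(\gamma a_i\beta_{i-1}\le4\rho\theta^3\),
\begin{equation}\label{eq:psi}
\psi(X)\le(1+\gamma)a_i\bigl(\beta_{i-1}+2n\theta^3/\rho\bigr)\le\omega(\xi_i)-\Delta_i+C\rho\theta^3 .
\end{equation}
Also \(X\ge\xi_{i-1}+\eps\ge\xi_i+\eps/2\). We claim that every \(Y\ge X\) satisfies
\begin{equation}\label{eq:Delta}
\Delta(Y)\ge\Delta_i,\qquad z(Y)/\Delta(Y)\le z(\xi_i)/\Delta_i .
\end{equation}
If \(\sg=-1\), then \(\omega(Y)-\omega(\xi_i)\ge\rho\theta^2/4\) by \eqref{eq:zlow}. This exceeds the error in \eqref{eq:psi}. Since \(\psi(Y)\le\psi(X)\) and \(z(Y)\le z(\xi_i)\), the claim follows. If \(\sg=1\), put \(r=z(Y)/z(\xi_i)\ge1+\eps/2\). Because \(z(\xi_i)-\Delta_i\ge1\),
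\[
\Delta(Y)\ge r\Delta_i+(r-1)\bigl(z(\xi_i)-\Delta_i\bigr)-C\rho\theta^3\ge r\Delta_i,
\]
which again gives \eqref{eq:Delta}.

\emph{Step 3: the random shift.} Let \(Y=X+(1+\gamma)^2t_i\chi_i\). Then \((Y-X)/\eta\le16\theta^5\), and \eqref{eq:h} gives
\[
|h_j'(Y)|\ge e^{-48\theta^5}|h_j'(X)|\ge|h_j'(X)|/(1+\gamma).
\]
By convexity, \(t_i=a_i/\Delta_i\), \eqref{eq:w}, and \eqref{eq:Delta},
\[
\phi_{i-1}(X)-\phi_{i-1}(Y)\ge(Y-X)\sum_j|h_j'(Y)|
\ge\frac{(1+\gamma)a_i}{\Delta_i}\sum_j|h_j'(X)|\zeta_j^2
\ge\frac{|\psi'(Y)|}{\Delta(Y)}.
\]
Lemma~\ref{lm:append}, with \eqref{eq:Delta} and \eqref{eq:path1}, now shows that \(Y>\nu_i\) and
\[
\phi_i(Y)\le\phi_{i-1}(X)+\beta_i-\beta_{i-1}+\theta^{12}/\rho .
\]

\emph{Step 4: the regularity shift.} If \(Y\ge\nu_i+\eta\), set \(X_i=Y\) and \(J_i=J_{i-1}\). Otherwise set \(X_i=Y+\eta\) and \(J_i=J_{i-1}+1\). In the second case, the term of \(\phi_i\) belonging to the extreme eigenvalue decreases by at least \(f(\eta)-f(2\eta)\ge1/(3\eta)\). Thus \eqref{eq:I1} and \eqref{eq:I2} hold in both cases.

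It remains to check \eqref{eq:I3}. Since \(\phi_i\ge0\), \eqref{eq:I2} implies \(\eta J_i\le15\eta^2n/\eps=15\rho\theta^3\). Also \(\gamma\sum_kt_k\le4\rho\theta^2\). By construction,
\[
X_i-\xi_i-2\eps=(1+\gamma)^2\sum_{k=2}^it_k(\chi_k-1)+(2\gamma+\gamma^2)\sum_{k=2}^it_k+\eta J_i .
\]
The absolute value of the right side is at most \((1+\gamma)^2\eps/2+C\rho\theta^2\le\eps\). This completes the induction.
\end{proof}

Part 2 involves no adaptivity, because the triangular factor of a tight Gaussian process is close to a matrix with independent Gaussian entries. General theories of such matrices exist \cite{BBvH}, but the crude one-sided estimate needed here can be checked directly.

\begin{proof}[Proof of part 2]
Again let \(n\) be large, and put \(\eps_0=\rho n^{-1/4}=n^{1/4}/\sqrt M\). With \(g_i\) as in Section~\ref{sec:tri}, let \(T\) be upper triangular, with \(T_{11}=1\) and \(i\)th column \((\sqrt{a_i}\,g_i,\sqrt{1-(i-1)a_i},0,\dots,0)\). Let \(T_i\) be its leading block of order \(i\), and let \(S=T_{i-1}T_{i-1}^T\). The matrix determinant lemma gives
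\[
\det(zI-T_iT_i^T)=\det(zI-S)\bigl(z-1+(i-1)a_i-a_iz\,g_i^T(zI-S)^{-1}g_i\bigr).
\]
Averaging over \(g_i\) reproduces the linear recurrence \eqref{eq:poly}. Hence \(\E\det(zI-TT^T)=p_n(z)\).

We claim that
\begin{equation}\label{eq:T}
\E\smax(T)\ge\sqrt{r_+}-6\eps_0,\qquad \E\smin(T)\le\sqrt{r_-}+6\eps_0 .
\end{equation}
Suppose one of these fails, and let \(s\) be the corresponding number \(\sqrt{r_\pm}\). Each singular value of \(T\) is an \(M^{-1/2}\)-Lipschitz function of \((g_i)\). By (F1), outside an event \(\mathcal B\) of probability at most \(e^{-9\sqrt n/2}\), all singular values lie on one fixed side of \(s\), at distance at least \(3\eps_0\). Define
\[
\Lambda=\sum_{j=1}^n\Bigl(\log\max\{|s-\sigma_j(T)|,3\eps_0\}+\log\max\{s+\sigma_j(T),3\eps_0\}\Bigr).
\]
We always have \(|\det(s^2I-TT^T)|\le e^\Lambda\). Outside \(\mathcal B\), equality holds and the determinant has a fixed sign. Its expectation is zero, so
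\[
\E e^\Lambda\le2\,\E[e^\Lambda\mathbf 1_{\mathcal B}]\le2(\E e^{2\Lambda})^{1/2}e^{-9\sqrt n/4}.
\]
By Mirsky's inequality \(\sum_j(\sigma_j(A)-\sigma_j(A'))^2\le\|A-A'\|_F^2\), the function \(\Lambda\) is \(\frac23n^{1/4}\)-Lipschitz in \((g_i)\). Jensen's inequality on the left and (F1) on the right give \(1\le2\exp(4\sqrt n/9-9\sqrt n/4)\). This is false, so \eqref{eq:T} holds.

Let \(L\) be diagonal, with \(L_{11}=1\) and \(L_{ii}^2=a_i(\|g_i\|_2^2+U_i)\). Then \(R_nL-T\) is diagonal, with entries \(\sqrt{a_i}(\sqrt{U_i}-\sqrt{M_i-i+1})\) for \(i\ge2\). Both \(\sqrt{U_i}\) and \((\|g_i\|_2^2+U_i)^{1/2}\) are distributed as norms of Gaussian vectors with identity covariance. By (F1), each is within \(1+n^{1/4}\) of its root mean square, except with probability \(2e^{-\sqrt n/2}\). Thus, except with probability \(Cne^{-\sqrt n/2}\),
\begin{gather*}
\|L-I\|_2\le2\eps_0,\qquad \|R_nL-T\|_2\le2\eps_0,\\
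\smax(T)\ge\sqrt{r_+}-7\eps_0,\qquad \smin(T)\le\sqrt{r_-}+7\eps_0 .
\end{gather*}
Since \(r_+\le4\), it follows that \(\smax(\hQ)\ge\sqrt{r_+}-C\eps_0\) and \(\smin(\hQ)\le\sqrt{r_-}+C\eps_0\). Finally, \(\eps_0/\sqrt{r_-}\le\eps\theta^3\), which gives the claim for large \(n\).
\end{proof}

If \(\ell_n\) is the smallest of the \(\ell_i\), then \(r_+-r_-\ge\rho\) by Proposition~\ref{prp:edges}. The error \(\eps=o(\rho)\) is then negligible relative to \(\sqrt{r_+/r_-}-1\), however small the noise is. For equal \(\ell_i\), the answer has a closed form.

\begin{cor}[Optimal constant]\label{cor:const}
Let \(n\to\infty\) with \(K\) fixed, and let the other parameters vary arbitrarily subject to \(\limsup\rho<1\). Every \(K\)-sub-Gaussian process satisfies
\[
\kappa(\hQ)-1\le(1+o(1))\frac{2\rho}{1-\rho}
\]
with probability tending to one. The reverse inequality holds in the same sense for tight Gaussian processes with equal \(\ell_i\).
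\end{cor}

\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prp:edges}. All error terms are \(o(\rho)\).
\end{proof}

In particular, the leading term in Theorem~\ref{thm:explicit} cannot be improved.

\section{Numerical Summary}\label{sec:num}

Table~\ref{tab} evaluates the formulas for \(m=2000\), \(n=1000\), and \(\ell_i=\ell\); it does not report simulations. The product \eqref{eq:old} is taken at the typical thresholds \(1-\tau_i^2=(i-1)/M\). This favors \eqref{eq:old}, since a high-probability guarantee requires smaller \(\tau_i\).

\begin{table}[ht]
\centering
\caption{Bounds on \(\kappa(\hQ)\) for Gaussian noise.}\label{tab}
\begin{tabular}{@{}cccc@{}}
\toprule
\(\ell/\sigma\) & Product \eqref{eq:old} & Theorem~\ref{thm:explicit}, \(\delta=0.01\) & \((1+\rho)/(1-\rho)\)\\
\midrule
\(10^4\) & \(>8\) & \(1.0071\) & \(1.0063\)\\
\(10^3\) & \(>10^9\) & \(1.073\) & \(1.065\)\\
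\(10^2\) & \(>10^{83}\) & \(1.99\) & \(1.81\)\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future research}

In the model \eqref{eq:model} with a common residual bound \(\ell\), the worst Gaussian process is conditioned like a Gaussian matrix with \(m+\ell^2/\sigma^2\) rows. This holds up to constants for all parameters, and with the exact leading constant when \(n\) is large and \(\rho\) stays below one. In the latter regime, neither adaptive residuals nor sub-Gaussian noise of the same variance can make the conditioning asymptotically worse. Unequal residual bounds are accounted for by the recurrence \eqref{eq:poly}.

Theorem~\ref{thm:main} is an asymptotic statement. Its constants are not explicit and its exponent \(1/20\) has not been optimized, so Theorem~\ref{thm:explicit} is the bound to use in moderate dimensions. We have not treated non-Gaussian noise when \(r_-<n^{-1/20}\). It would also be useful to allow errors with correlated coordinates, as occur in floating-point implementations of Gram--Schmidt.

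\end{document}
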